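\documentclass[letterpaper,11pt]{llncs}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{On the Growth of Running Sums in Average Consensus over Unreliable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
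\institute{}
\maketitle

\begin{abstract}
We study exact average consensus when directed links drop packets without notifying the sender, and each link works at least once in every $B$ iterations. Robust Push-Sum and the optimization methods built on it handle such losses by transmitting running sums, which grow without bound. We ask whether a linear algorithm can avoid this growth.

First, we show that each running sum can be replaced by $2\lceil\sqrt B\,\rceil-1$ sliding-window sums. This keeps the packets of Robust Push-Sum bounded and changes none of its iterates. Then we show that the square root is optimal. If a time-invariant linear protocol averages on all directed rings and sends at most $\sqrt{B/2}$ numbers per packet, then its packets grow at least linearly in some run, however large its state. If the update may depend only on whether the current packet arrived, the threshold is exactly $B$. In particular, no linear protocol with bounded packets works for every $B$.
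\end{abstract}

\section{Introduction}
Many multi-agent algorithms aggregate information by average consensus, in which agents holding private numbers must learn their mean by talking to neighbors. On directed networks the standard solution is Push-Sum \cite{kempe}, which depends on the total ``mass'' in the system staying constant. A dropped packet destroys mass, and the agents then agree on a wrong value \cite{gh}.

When senders are not told about losses, the usual remedy is to transmit the \emph{running sum} of everything pushed so far \cite{vhd,hvd}. Su \cite{su} gave a non-asymptotic rate for a variant of this algorithm when each link works at least once in every $B$ iterations, and used it to build a robust distributed dual averaging method, RPSDA. Later work added delays and asynchrony \cite{sop} and characterized the almost sure rate under random losses \cite{gs}. In all of these algorithms the transmitted numbers diverge. They grow linearly in consensus and can grow quadratically in RPSDA, so a receiver obtains the quantity it needs by subtracting two ever larger numbers.

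On bidirectional networks the growth can be avoided, either by handshakes that reset the sums \cite{ekr} or by linear schemes such as the proportional-integral estimator \cite{fyl} and relaxed ADMM \cite{bcst}. Closest to our question is the work on \emph{self-healing} algorithms, which recover from any corruption of their state. Donato Ridgley et al.\ \cite{dfl} point out that methods with one Laplacian product per iteration must give up internal stability in order to be self-healing, and Van Scoy et al.\ \cite{vfl} keep the state of such an estimator bounded through a nonlinear update. That trade-off concerns a particular algorithm template and a property stronger than recovery from packet loss. We know of no lower bound that allows arbitrary state and packet dimensions, and of none that involves $B$.

In this work, we determine the cost of doing without running sums. We consider protocols that are linear in the data, with coefficients that may vary periodically and may depend on an agent's recent losses. For time-invariant protocols and networks of unknown size, we obtain the following.
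\begin{itemize}
\item Bounded packets of $2\lceil\sqrt B\,\rceil-1$ numbers reproduce Robust Push-Sum exactly on every graph (Theorem~\ref{thm:window}).
\item With at most $\sqrt{B/2}$ numbers, the packets must grow at least linearly in some run on a directed ring (Theorem~\ref{thm:main}). Running sums attain this growth rate with one number.
\item If the coefficients depend only on the fate of the current packet, as they do in \cite{hvd,su}, then boundedness needs exactly $B$ numbers (Theorem~\ref{thm:memoryless}).
\end{itemize}
For protocols of period $P$, the same holds with $B/P$ in place of $B$, up to rounding. Hence the growth of the running sums is necessary for any linear protocol that, like Robust Push-Sum, works without knowing $B$.

Our construction uses a difference basis \cite{leech}, as do cyclic quorum systems \cite{lw}. The lower bound combines a leading-term argument, of the kind used for polynomial bases \cite{forney}, with the subharmonicity of the spectral radius \cite{ves}. The latter step is related to the instability of fixed-gain second-order consensus on long directed rings \cite{tbs}.

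\section{Network Model and Notation}
We use the model of \cite{su}. Agents $\calV=\{1,\dots,n\}$ work in synchronous iterations on a strongly connected directed graph $G(\calV,\calE)$ with no self-loops. Agent $i$ has incoming neighbors $\calI_i$ and knows its nominal out-degree $d_i^o$. It broadcasts one packet per iteration. A receiver can tell on which of its links a packet arrived, whereas a sender gets no feedback.

A \emph{loss pattern} specifies which links are operational in which iterations. It is \emph{admissible} if no link fails in $B$ consecutive iterations, and \emph{finite} if it has finitely many failures in total. Agent $i$ has an input $y_i\in\reals$, and $\bar y=\frac1n\sum_iy_i$. Vector inputs are processed coordinate by coordinate. We write $C_n$ for the directed ring with agents $\ints/n\ints$ and links $(i-1,i)$, and $\norm{\cdot}$ for the Euclidean norm.

\section{Robust Average Consensus with Bounded Packets}

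\subsection{Robust Push-Sum}
We first recall the algorithm of \cite{hvd}. Starting from $z_i[0]=y_i$ and $\sigma_i[0]=0$, agent $i$ computes in iteration $t\ge1$ its share $f_i[t]$ and its running sum $\sigma_i[t]$ by
\[
f_i[t]=\frac{z_i[t-1]}{d_i^o+1},\qquad \sigma_i[t]=\sigma_i[t-1]+f_i[t].
\]
It broadcasts $\sigma_i[t]$ and then sets
\begin{equation}\label{eq:rps}
z_i[t]=f_i[t]+\sum_{j\in\calI_i}\bigl(\rho_{ji}[t]-\rho_{ji}[t-1]\bigr),
\end{equation}
where $\rho_{ji}[t]$ is the latest value of $\sigma_j$ it has received (initially $0$). A weight $w_i$ follows the same recursion from $w_i[0]=1$, and the estimate of $\bar y$ is $z_i[t]/w_i[t]$. The Convergent Robust Push-Sum of \cite{su} pushes a second share after each exchange. RPSDA, in addition, adds a subgradient to $z_i$ in each iteration.

In all three algorithms, a receiver whose previous delivery from $j$ was $g\le B$ iterations ago needs only the increment of the running sum over those $g$ iterations. The sender does not know $g$. It could send all $B$ possible increments, but this ignores the fact that the receiver still holds the previous packet.

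\subsection{Windowed Push-Sum}
Let $p=\lceil\sqrt B\,\rceil$ and
\[
\calL=\{1,2,\dots,p-1\}\cup\{p,2p,\dots,p^2\}.
\]
Every $g\in\{1,\dots,B\}$ can be written as $\ell-\ell'$, where $\ell\in\calL$ is a multiple of $p$ and $0\le\ell'<p$. In Algorithm~\ref{alg:window}, an agent sends the sum of its last $\ell$ shares for each $\ell\in\calL$. A long window of the new packet and a short window of the old packet then start at the same iteration, so their difference is the required increment. The weights are handled in the same way as the values.

\begin{algorithm}[t]
\caption{Windowed Push-Sum (value sequence of agent $i$)}
\label{alg:window}
\emph{Initialization}: $z_i[0]=y_i$; $f_i[r]=0$ for $r\le0$; $g_{ji}=0$ and $R_{ji}^{0}=\dots=R_{ji}^{p-1}=0$ for $j\in\calI_i$\;
\For{$t\ge1$}{
$f_i[t]\gets z_i[t-1]/(d_i^o+1)$, \quad $z_i[t]\gets f_i[t]$\;
Broadcast $W_i^\ell[t]=\sum_{r=t-\ell+1}^{t}f_i[r]$ for all $\ell\in\calL$\;
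\For{$j\in\calI_i$}{
$g_{ji}\gets g_{ji}+1$\;
\If{the packet of agent $j$ arrives}{
$\ell\gets p\lceil g_{ji}/p\rceil$, \quad $z_i[t]\gets z_i[t]+W_j^\ell[t]-R_{ji}^{\ell-g_{ji}}$\;
$R_{ji}^{\ell'}\gets W_j^{\ell'}[t]$ for $1\le\ell'<p$, \quad $g_{ji}\gets0$\;
}}}
\end{algorithm}

\begin{theorem}\label{thm:window}
For every graph and every admissible loss pattern, Algorithm~\ref{alg:window} produces the same iterates as Robust Push-Sum. Each packet of the value sequence has $2\lceil\sqrt B\,\rceil-1$ entries, of magnitude at most $p^2\sum_j|y_j|$. The same replacement of running sums by windows preserves the iterates of Convergent Robust Push-Sum and of RPSDA. Their packets are then bounded and $O(t)$, respectively.
\end{theorem}
The proof is in Appendix~\ref{app:window}. Since the iterates do not change, every convergence guarant for these algorithms under admissible patterns carries over.

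\section{Necessity of Running Sums}

\subsection{Matrix Representation}
For lower bounds it suffices to specify how a protocol behaves on directed rings. Let $\xi_i[t]=1$ if link $(i-1,i)$ is operational in iteration $t$, and $\xi_i[t]=0$ otherwise. We index patterns by $t\in\ints$, so that the inputs, which arrive at time $0$, may arrive during or just after an outage. An aggregation step for RPSDA must allow this, because new subgradients arrive in every iteration.

\begin{definition}\label{def:protocol}
A \emph{linear protocol} with packet length $q\ge1$, period $P\ge1$ and loss memory $K\ge0$ has states $s_i[t]\in\reals^k$ and packets $m_i[t]\in\reals^q$, for some finite $k$. They satisfy $s_i[0]=b\,y_i$ and, for $t\ge1$,
\begin{align*}
m_i[t]&=\bH(\theta_i[t])\,s_i[t-1],\\
s_i[t]&=\bA(\theta_i[t])\,s_i[t-1]+\xi_i[t]\,\bG(\theta_i[t])\,m_{i-1}[t],
\end{align*}
where $\theta_i[t]=(t\bmod P,\ \xi_i[t-K],\dots,\xi_i[t])$ is the \emph{mode}. The output after $u$ periods is $c\,s_i[uP]$. The column $b$, the row $c$ and the matrix-valued functions $\bA,\bG,\bH$ are arbitrary, but do not depend on $i$ or $n$.
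\end{definition}

\begin{definition}\label{def:tolerant}
A linear protocol is \emph{$B$-tolerant} on $C_n$ if, for each finite admissible pattern, there is $\kappa\ne0$ such that for every input all outputs tend to $\kappa\bar y$. It is \emph{bounded} on $C_n$ if $\sup_{i,t}\norm{m_i[t]}<\infty$ in each of these runs.
\end{definition}

The factor $\kappa$ is allowed because it cancels when we divide by a second run on the all-one input, as in Push-Sum. Both requirements are weak: only finite patterns are considered, no rate is asked for, and the bound on the packets may depend on the run.

Robust Push-Sum is a linear protocol with state $(z_i,\sigma_i,\rho_{i-1,i})$ and $q=P=1$, $K=0$. So is the variant in \cite{su}. Both are $B$-tolerant for every $B$, and neither is bounded. Algorithm~\ref{alg:window} is $B$-tolerant and bounded, with $P=1$ and $K=B$.

\subsection{Lower Bounds}
\begin{theorem}\label{thm:main}
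Suppose a linear protocol is $B$-tolerant on infinitely many directed rings, and
\[
B\ \ge\ 2P\,(q^2-q+1).
\]
Then on all but finitely many of those rings there are an input, a finite admissible pattern and an agent $i$ such that
\[
\limsup_{t\to\infty}\ \norm{m_i[t]}/t\ >\ 0.
\]
\end{theorem}

The condition involves neither the state dimension nor the loss memory. For $q=P=1$ it reads $B\ge2$, so isolated losses already force divergence.

The proof is in Appendix~\ref{app:main} and has two steps. First, we build a sparse delivery pattern in which the protocol cannot chain one packet to another as Algorithm~\ref{alg:window} does. It follows that the total mass that has crossed a link can be read from its last few packets, that is, the packets contain a running sum. Second, we show that on one-way rings, averaging forces mass to move too fast for that sum to stay bounded.

Let $q^*(B,P)$ be the least packet length of a linear protocol of period $P$ that is $B$-tolerant and bounded on all directed rings. Theorem~\ref{thm:main} and the periodic version of Algorithm~\ref{alg:window} in Appendix~\ref{app:window} give the following.

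\begin{corollary}\label{cor}
For all $B,P\ge1$,
\[
\sqrt{B/(2P)}\ <\ q^*(B,P)\ \le\ 2\left\lceil\sqrt{B/P}\,\right\rceil-1 .
\]
\end{corollary}

The square-root saving requires the receiver to act on its past losses. Without loss memory, plain repetition is optimal.

\begin{theorem}\label{thm:memoryless}
For protocols with $K=0$, the conclusion of Theorem~\ref{thm:main} holds whenever $B>qP$. Conversely, if $B\le qP$, there is a protocol with $K=0$ that is $B$-tolerant and bounded on all directed rings.
\end{theorem}
The proof is in Appendix~\ref{app:memoryless}.

\subsection{Role of the Assumptions}
Each of the following protocols has $K=0$ and recovers from every finite loss pattern. Each agent keeps its input $y_i$ and an auxiliary number $v_i$, initially $0$, and skips an update if a packet it needs is missing.

\begin{example}[Two-way links]
Consider a bidirectional ring with Laplacian $\bL$, and the following form of the estimator in \cite{fyl}. In odd iterations the agents exchange $v$ and set $x=y-\bL v$. In even iterations they exchange $x$ and set $v\gets v+\bL x/16$. After the losses end, $x$ has mean $\bar y$ and evolves by $x\gets(\bI-\bL^2/16)x$. The spectrum of $\bL$ lies in $[0,4]$, so $x\to\bar y\mathbf 1$ geometrically and $v$ converges. Thus on two-way rings, $q=1$ and $P=2$ suffice for all $n$ and all $B$.
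\end{example}

\begin{example}[Finitely many sizes]
On $C_n$, let $(\bL v)_i=v_i-v_{i-1}$, and let $P$ be a common multiple of finitely many ring sizes. In one iteration the agents set $x=y-\bL v$. They then forward $x$ for $P-1$ iterations, after which agent $i$ holds $x_{i+1}$, and they set $v\gets v+\bL^{\top}x/4$. After the losses end, $x\gets(\bI-\bL\bL^{\top}/4)x$, and the same reasoning applies. So Theorem~\ref{thm:main} needs infinitely many ring sizes.
\end{example}

\begin{example}[Loss-free runs]
On $C_n$, let the agents send $(\tilde x_i,v_i)$, where initially $\tilde x=y$, and perform in order
\[
x\gets y-\bL v,\qquad v\gets v+\tfrac12(x-\tilde x),\qquad \tilde x\gets(\bI-\tfrac12\bL)\tilde x .
\]
After the losses end, $\tilde x$ converges geometrically to some $\tilde x_\infty\mathbf 1$. Moreover, $x$ has mean $\bar y$ and evolves by $x\gets(\bI-\frac12\bL)x+\frac12\bL\tilde x$, so $x\to\bar y\mathbf 1$ geometrically. Hence $v$ grows with slope $(\bar y-\tilde x_\infty)/2$, and it is bounded if nothing was lost. So the diverging run in Theorem~\ref{thm:main} cannot always be chosen loss-free.
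\end{example}

Linearity and periodicity also matter. An agent that knows $B$ and a bound on the shares can send its running sum modulo a constant. Any agent can send $\sigma_i[t]/t$, although this leaves the required relative precision unchanged. Our theorems do not cover such schemes, or protocols with infinite loss memory. We have also not determined the constant in Corollary~\ref{cor}, or whether coding across the coordinates of vector inputs helps.

\appendix

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}
Let $\sigma_j[t]=\sum_{r\le t}f_j[r]$ for $t\in\ints$, so that $W_j^\ell[t]=\sigma_j[t]-\sigma_j[t-\ell]$. Consider a delivery on $(j,i)$ in iteration $t$. Let $t-g$ be the iteration of the previous delivery, or $0$ if there was none. Then $1\le g\le B\le p^2$, so $\ell=p\lceil g/p\rceil$ lies in $\calL$ and $0\le\ell-g<p$. The stored number $R_{ji}^{\ell-g}$ equals $W_j^{\ell-g}[t-g]$; this includes the cases $\ell=g$ and $t=g$, in which both are zero. The receiver therefore adds
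\begin{equation}\label{eq:chain}
W_j^\ell[t]-W_j^{\ell-g}[t-g]=\sigma_j[t]-\sigma_j[t-g],
\end{equation}
which is the term $\rho_{ji}[t]-\rho_{ji}[t-1]$ of \eqref{eq:rps}. By induction on $t$, the iterates agree.

Robust Push-Sum only splits and moves mass among the agents and the links, where link $(j,i)$ holds $\sigma_j-\rho_{ji}$. So each share is a combination of the inputs with coefficients in $[0,1]$. A window contains at most $p^2$ shares, which gives the bound.

Identity \eqref{eq:chain} holds for any sequence $f_j$. For the two algorithms of \cite{su}, take $f_j[t]$ to be the increment of the broadcast running sum. This increment consists of at most two shares and can be computed without storing the sum. These shares are bounded in Convergent Robust Push-Sum. They are $O(t)$ in RPSDA, where by iteration $t$ at most $nt$ subgradients of bounded norm have been added. \qed

\medskip
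\noindent\emph{The periodic version.} Group the iterations into frames of length $P$. Perform one iteration of Algorithm~\ref{alg:window} per frame, repeat its packet throughout the frame, and use only the first copy that arrives. Consecutive deliveries are at most $\lceil B/P\rceil$ frames apart, so $p=\lceil\sqrt{B/P}\,\rceil$ suffices.

The gap $g$ is determined by the mode when $K=B$. If the mode places the previous delivery before iteration $1$, then \eqref{eq:chain} still holds, because all earlier shares vanish. So this is a linear protocol. On a ring, once the losses end and the links are emptied, it performs $z_i\gets(z_i+z_{i-1})/2$ with $\sum_iz_i=\sum_iy_i$. It is therefore $B$-tolerant and bounded, which proves the upper bound in Corollary~\ref{cor}. The lower bound follows from Theorem~\ref{thm:main}, since $q^2-q+1\le q^2$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
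We use two standard facts about sequences that satisfy a linear recurrence with constant coefficients. Such a sequence is bounded if it is $o(u)$, and it decays geometrically if it tends to zero.

Under a finite pattern, each coordinate of $m_i[uP+\phi]$ eventually satisfies such a recurrence in $u$. By the first fact, it suffices to derive a contradiction from the following assumption, which is in force in Lemmas~\ref{lem:flux}--\ref{lem:contra}.
\begin{equation}\tag{H}\label{hyp}
\text{The protocol is $B$-tolerant and bounded on $C_n$ for all $n$ in an infinite set $\calN$.}
\end{equation}

\subsection{Loss-Free Runs}
Let $\bA_t,\bG_t,\bH_t$ be the matrices of iteration $t$ for the mode with no losses. On a loss-free one-way line, give one agent the input $1$ and all others the input $0$. Let $s^{(j)}[t]$ and $m^{(j)}[t]$ be the state and the packet of the agent $j\ge0$ hops downstream, and set $m^{(j)}[t]=0$ for $t\le0$. Define the polynomials in $\omega$
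\[
s^\omega[t]=\sum_{j\ge0}\omega^js^{(j)}[t],\qquad m^\omega[t]=\sum_{j\ge0}\omega^jm^{(j)}[t].
\]
They satisfy $s^\omega[0]=b$ and
\begin{equation}\label{eq:omega}
m^\omega[t]=\bH_t\,s^\omega[t-1],\qquad s^\omega[t]=\bA_t\,s^\omega[t-1]+\omega\,\bG_t\,m^\omega[t].
\end{equation}
Thus $s^\omega[uP]=\bM(\omega)^ub$ for a $k\times k$ matrix polynomial $\bM(\omega)$. Put
\[
\bM=\bM(1),\qquad \gamma_u(\omega)=c\,\bM(\omega)^ub .
\]

If $\omega^n=1$, the loss-free run on $C_n$ with input $y_i=\omega^{-i}$ has states $\omega^{-i}s^\omega[t]$; complex inputs are allowed by linearity. For $\omega=1$ this run is the same on every ring. So the loss-free factor $\kappa$ does not depend on $n$, and we rescale $c$ to make it $1$. Then \eqref{hyp} gives
\begin{equation}\label{eq:limits}
\sup_t\norm{m^1[t]}<\infty,\qquad \gamma_u(1)\to1,\qquad \gamma_u(\omega)\to0\ \text{ for }\omega\in\Omega,
\end{equation}
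where $\Omega=\{\omega\ne1:\omega^n=1\text{ for some }n\in\calN\}$ is dense in the unit circle.

When no mode records a loss, the sum of the states on a ring obeys \eqref{eq:omega} with $\omega=1$. Suppose this sum equals $v$ at the end of a period. Then $l$ periods later the outputs sum to $c\,\bM^lv$, and a further $\phi\in\{1,\dots,P\}$ iterations later the packets sum to $\widetilde\bH_\phi\bM^lv$, for fixed matrices $\widetilde\bH_\phi$. Define the $\bM$-invariant subspace
\[
\calW=\Bigl\{v\in\reals^k:\ \sup_{l,\phi}\bigl\|\widetilde\bH_\phi\bM^lv\bigr\|<\infty\ \text{ and }\ \lim_{l\to\infty}c\,\bM^lv=0\Bigr\},
\]
and let $\Lambda$ be the orthogonal projection onto $\calW^\perp$. The vector $\Lambda s_i$ plays the role of the mass of agent $i$. Accordingly,
\[
F_u^{(j)}=\Lambda\sum_{i>j}s^{(i)}[uP]
\]
is the mass that has moved more than $j$ hops after $u$ periods.

\subsection{Short Packets Contain a Running Sum}
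Consider a one-way line of agents $1,2,\dots$, all in the zero state. They are fed through a link $(0,1)$ with pattern $\xi\in\{0,1\}^{\ints}$, and the other links are reliable. Suppose the only nonzero packet offered to $(0,1)$ is $m$, in iteration $t\le0$. Define the matrix $a_t(\xi)\in\reals^{k\times q}$ by
\[
\Lambda\sum_{i\ge1}s_i[0]=a_t(\xi)\,m .
\]
By Definition~\ref{def:protocol},
\begin{equation}\label{eq:local}
a_t(\xi)=0\ \text{ if }\xi[t]=0,\qquad\text{and}\qquad a_t(\xi)\text{ depends only on }\xi[t-K],\dots,\xi[0].
\end{equation}
Call $\xi$ \emph{settled} if it is admissible and $\xi[t]=1$ for all $t>-K$. A settled pattern may have infinitely many failures in the past.

\begin{lemma}\label{lem:flux}
For every settled $\xi$ and all $j,u\ge0$,
\begin{equation}\label{eq:flux}
F_u^{(j)}=\sum_{t\le0}a_t(\xi)\,m^{(j)}[t+uP].
\end{equation}
\end{lemma}
\begin{proof}
Choose $n\in\calN$ with $n>j+uP+2$. On $C_n$, let link $(0,1)$ follow $\xi[t-uP]$ in the iterations $t>-K$, and let there be no other failures. This pattern is finite and admissible, and no mode after iteration $uP$ records a loss.

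A unit input at agent $2$ does not reach agent $1$ by iteration $uP$, so its run coincides with the loss-free run. Hence $\kappa=1$ for this pattern.

Now place the unit input at agent $-j$, and compare the lossy run with the loss-free run. By \eqref{hyp}, both have bounded packets, and their outputs have the same limit. So their state sums at iteration $uP$ differ by an element of $\calW$. Up to that iteration nothing has traveled around the ring. Agents $-j,\dots,0$ therefore behave identically in the two runs, and agent $0$ sends $m^{(j)}$.

It follows that the total state of the remaining agents has the same image under $\Lambda$ in both runs. In the loss-free run this image is $F_u^{(j)}$. In the lossy run it is the right side of \eqref{eq:flux}, by superposition and a time shift of $uP$. \qed
\end{proof}

\begin{lemma}\label{lem:sum}
If $B\ge2P(q^2-q+1)$, there are $J\ge0$ and matrices $a_{-J},\dots,a_0$ such that
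\begin{equation}\label{eq:sum}
F_u^{(j)}=\sum_{t=-J}^{0}a_t\,m^{(j)}[t+uP]\qquad\text{for all }j,u\ge0.
\end{equation}
\end{lemma}
\begin{proof}
For a row vector $\alpha\in\reals^q$, let $\ord(\alpha)$ be the least $u\ge1$ such that $\alpha\,m^{(j)}[uP]\ne0$ for some $j$, and let $\ord(\alpha)=\infty$ if there is no such $u$. The sets $\{\alpha:\ord(\alpha)\ge u\}$ form a decreasing chain of subspaces of $\reals^q$. Hence $\ord$ takes at most $q$ finite values. Let $\Delta$ be the set of positive differences of these values, so that $|\Delta|\le D:=q(q-1)/2$.

\emph{A sparse pattern.} We choose integers $-K=e_1>e_2>\cdots$ such that
\[
D+1\le e_l-e_{l+1}\le2D+1\qquad\text{and}\qquad e_l-e_{l'}\notin\Delta\quad\text{for all }l<l'.
\]
This can be done greedily. Given $e_1,\dots,e_l$, there are $D+1$ consecutive candidates for $e_{l+1}$. Each $\delta\in\Delta$ forbids the integers $e_1-\delta,\dots,e_l-\delta$. These are at least $D+1$ apart, so at most one of them is a candidate. Thus some candidate remains.

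Let $\xi[t]=1$ exactly when $t\ge e_1P$ or $t\in\{e_2P,e_3P,\dots\}$. Fix $r$ with $e_rP+K<e_1P$, and obtain $\xi'$ from $\xi$ by also dropping the packet of iteration $e_rP$. In both patterns, consecutive deliveries are at most $2(2D+1)P\le B$ iterations apart. So both patterns are settled.

\emph{The dropped packet contributes nothing.} By \eqref{eq:local}, $a_t(\xi)-a_t(\xi')$ vanishes when $t>e_rP+K$, and also when $\xi[t]=0$. It is therefore supported on $\{e_lP:l\ge1\}$. Fix a row index, and let $\alpha_l$ be that row of $a_{e_lP}(\xi)-a_{e_lP}(\xi')$. Subtracting the two instances of \eqref{eq:flux} gives
\begin{equation}\label{eq:relation}
\sum_{l\ge1}\alpha_l\,m^{(j)}[(e_l+u)P]=0\qquad\text{for all }j,u\ge0.
\end{equation}
Let $u_l=\ord(\alpha_l)-e_l\ge1$. The $l$th term of \eqref{eq:relation} vanishes for every $j$ when $u<u_l$. If $u_l$ is finite, that term is nonzero for some $j$ when $u=u_l$. The finite $u_l$ are distinct, because $u_l=u_{l'}$ with $l<l'$ would put $e_l-e_{l'}$ in $\Delta$. So if any $u_l$ were finite, taking $u$ to be the smallest one would leave exactly one nonzero term in \eqref{eq:relation} for some $j$, which is impossible.

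Hence every $\alpha_l$ has infinite order. Since $a_{e_rP}(\xi')=0$ and the row index was arbitrary,
\[
a_{e_rP}(\xi)\,m^{(j)}[uP]=0\qquad\text{for all }j,u .
\]
This holds for every $r$ with $e_rP<e_1P-K=-K(P+1)$. Thus all terms of \eqref{eq:flux} with $t<-K(P+1)$ vanish for the pattern $\xi$. Take $J=K(P+1)$ and $a_t=a_t(\xi)$. \qed
\end{proof}

\subsection{The Running Sum Cannot Stay Bounded}
The next lemma relies on the links being one-way. The matrix $\bM(\omega)$ contains no negative powers of $\omega$, so stability on the unit circle controls the behavior inside the disc.

\begin{lemma}\label{lem:speed}
There is $\epsilon>0$ such that for every $\omega\in(0,1)$, with $T=\lceil1/(1-\omega)\rceil$,
\[
\max_{1\le i\le k+1}|\gamma_{iT}(\omega)-1|\ \ge\ \epsilon .
\]
\end{lemma}
\begin{proof}
Regard $(\gamma_u)_{u\ge0}$ as a sequence over the field $\reals(\omega)$. It is nonzero by \eqref{eq:limits}. Let $\chi(z,\omega)$ be its monic minimal polynomial in $z$, of degree $r\ge1$. By the Cayley--Hamilton theorem, $\chi$ divides $\det(z\bI-\bM(\omega))$. Hence $r\le k$, and by Gauss's lemma the coefficients of $\chi$ are polynomials in $\omega$.

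Let $\bN(\omega)$ be the companion matrix of $\chi$, and let $\Gamma_u(\omega)=(\gamma_{u+i+j}(\omega))_{0\le i,j<r}$. Then $\Gamma_u=\bN^u\Gamma_0$. The polynomial $\det\Gamma_0$ is not identically zero, since otherwise the sequence would satisfy a shorter recurrence. So \eqref{eq:limits} gives $\bN(\omega)^u\to0$ for all but finitely many $\omega\in\Omega$.

The spectral radius $\varrho(\omega)$ of $\bN(\omega)$ is continuous, and it is below $1$ on a dense subset of the unit circle. Hence $\varrho\le1$ on the circle, and its mean $\bar\varrho$ over the circle is below $1$. The spectral radius of a holomorphic matrix function is subharmonic \cite{ves}, so $\varrho$ is at most its Poisson integral. The Poisson kernel at $\omega\in(0,1)$ is at least $(1-\omega)/2$. Therefore
\[
1-\varrho(\omega)\ \ge\ c_0(1-\omega),\qquad\text{where }c_0=(1-\bar\varrho)/2>0 .
\]

Consequently, the roots $z_1,\dots,z_r$ of $\chi(\cdot,\omega)$ satisfy $|z_l|^T\le e^{-c_0}$. Let
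\[
Q(x)=\prod_{l=1}^r(x-z_l^T)=\sum_{i=0}^rQ_ix^i .
\]
Since $\chi(z,\omega)$ divides $Q(z^T)$, we have $\sum_iQ_i\,\gamma_{(i+1)T}(\omega)=0$. Thus
\[
(1-e^{-c_0})^r\le|Q(1)|=\Bigl|\sum_{i=0}^rQ_i\bigl(1-\gamma_{(i+1)T}(\omega)\bigr)\Bigr|\le2^r\max_{1\le i\le r+1}|\gamma_{iT}(\omega)-1| .
\]
Take $\epsilon=\bigl((1-e^{-c_0})/2\bigr)^k$. \qed
\end{proof}

\begin{lemma}\label{lem:contra}
No identity of the form \eqref{eq:sum} can hold.
\end{lemma}
\begin{proof}
Suppose \eqref{eq:sum} holds. Let $\omega=1-\lambda\in(0,1)$, and put
\[
\delta[t]=s^\omega[t]-s^1[t],\qquad \delta_u=\delta[uP],\qquad \mu_u=\max_{t\le uP}\norm{m^\omega[t]}.
\]
All constants below are independent of $\lambda$ and $u$. By \eqref{eq:omega}, $\delta[0]=0$ and
\[
\delta[t]=(\bA_t+\bG_t\bH_t)\,\delta[t-1]-\lambda\,\bG_t\,m^\omega[t].
\]
Unrolling this over at most one period gives, for $u\ge1$ and $t=(u-1)P+\phi$ with $1\le\phi\le P$,
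\begin{align}
\delta_u&=\bM\,\delta_{u-1}+O(\lambda\mu_u),\label{eq:d1}\\
m^\omega[t]&=m^1[t]+\widetilde\bH_\phi\,\delta_{u-1}+O(\lambda\mu_u).\label{eq:d2}
\end{align}
Next, $1-\omega^i=\lambda\sum_{j<i}\omega^j$. Together with \eqref{eq:sum}, this gives
\begin{equation}\label{eq:d3}
\Lambda\delta_u=-\lambda\sum_{j\ge0}\omega^jF_u^{(j)}=-\lambda\sum_{t=-J}^0a_t\,m^\omega[t+uP]=O(\lambda\mu_u).
\end{equation}
Let $\pi_u=(\bI-\Lambda)\delta_u$ and $\eta_u=\pi_u-\bM\pi_{u-1}$. Both lie in $\calW$. By \eqref{eq:d1} and \eqref{eq:d3}, $\eta_u=O(\lambda\mu_u)$ and
\begin{equation}\label{eq:d4}
\delta_u=\sum_{l=1}^u\bM^{u-l}\eta_l+O(\lambda\mu_u).
\end{equation}

By applying the definition of $\calW$ to a basis, we see that the maps $\widetilde\bH_\phi\bM^l$ are uniformly bounded on $\calW$. So \eqref{eq:limits}, \eqref{eq:d2} and \eqref{eq:d4} give
\[
\mu_u\le C+C\lambda\sum_{l=1}^u\mu_l
\]
for some constant $C$. When $C\lambda\le1/2$, induction yields $\mu_u\le2C(1+2C\lambda)^u$. In particular, $\mu_u=O(1)$ for $u\le(k+1)T$, where $T=\lceil1/\lambda\rceil$.

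For $v\in\calW$, the sequence $c\,\bM^lv$ satisfies a linear recurrence and tends to zero, so it decays geometrically. The norms of the maps $c\,\bM^l$ on $\calW$ are therefore summable. By \eqref{eq:d4},
\[
|\gamma_u(\omega)-\gamma_u(1)|=|c\,\delta_u|=O(\lambda\mu_u)=O(\lambda)\qquad\text{for }u\le(k+1)T .
\]
Since $\gamma_u(1)\to1$, it follows that $\max_{1\le i\le k+1}|\gamma_{iT}(\omega)-1|\to0$ as $\lambda\to0$. This contradicts Lemma~\ref{lem:speed}. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
If $B\ge2P(q^2-q+1)$, then Lemmas~\ref{lem:sum} and~\ref{lem:contra} contradict each other, so \eqref{hyp} is false. The protocol is therefore bounded on only finitely many of the rings on which it is $B$-tolerant. On each of the others, some run has an unbounded packet sequence, and such a sequence is not $o(t)$. \qed

\section{Proof of Theorem~\ref{thm:memoryless}}\label{app:memoryless}
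\emph{Lower bound.} Let $K=0$ and $B>qP$, and assume \eqref{hyp}. We show that every $F_u^{(j)}$ is zero. Then \eqref{eq:sum} holds with zero matrices, which contradicts Lemma~\ref{lem:contra}.

Suppose instead that, for some $j$, a coordinate $\varphi_u$ of $F_u^{(j)}$ is not identically zero. Let $u_0$ be the first index with $\varphi_{u_0}\ne0$, and set $\varphi_u=0$ for $u<0$. For $u\ge0$, let $\xi^u[t]=1$ exactly when $t>0$ or $B$ divides $t+uP$. This pattern is settled, because $K=0$. Apply Lemma~\ref{lem:flux} to $\xi^u$, with $u-r$ in place of $u$. For $0\le r\le u$ we obtain
\begin{equation}\label{eq:rank}
\varphi_{u-r}=\sum_{1\le l\le uP/B}\beta_{u,l}\;m^{(j)}[lB-rP],
\end{equation}
where $\beta_{u,l}$ is the relevant row of $a_{lB-uP}(\xi^u)$ and does not depend on $r$. For $r>u$, both sides of \eqref{eq:rank} are zero.

Consider the $U\times U$ matrix $(\varphi_{u-r})$ with $u_0\le u<u_0+U$ and $0\le r<U$. It is triangular with nonzero diagonal, so its rank is $U$. By \eqref{eq:rank}, it factors through a space of dimension at most $q(u_0+U)P/B$. Letting $U\to\infty$ gives $B\le qP$, a contradiction.

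\medskip
\noindent\emph{Upper bound.} Let $B\le qP$, and group the iterations into frames of length $P$. At the start of frame $u$, agent $i$ halves $z_i$ and records the other half as its share $f_i[u]$. Throughout the frame it sends $(f_i[u],\dots,f_i[u-q+1])$, where shares with nonpositive index are zero.

Each receiver keeps a register of $q$ numbers, initially zero. At the start of each frame, it shifts the register one place toward the last entry and inserts a zero. It overwrites the register with any packet that arrives. At the end of the frame, it adds the last entry to $z_i$. This is a linear protocol with $K=0$.

Among any $q$ consecutive frames there is a delivery, so the entry added in frame $u$ is always $f_{i-1}[u-q+1]$. Whatever the admissible pattern, the values at the ends of frames thus satisfy
\[
z_i[u]=\tfrac12z_i[u-1]+\tfrac12z_{i-1}[u-q],
\]
with $z_i[u]=0$ for $u<0$. This is Push-Sum with a constant delay on each link. Its transition matrix on the agents and the delay slots is stochastic, irreducible and aperiodic, so the packets are bounded and the values converge. By symmetry and conservation of mass, $z_i[u]\to2\bar y/(q+1)$ for every $i$. \qed

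\end{document}
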